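# Sharp Density Thresholds for I.I.D. Sparse Test Matrices in Randomized Low-Rank Approximation with Proportional Oversampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse test matrices reduce the cost of randomized low-rank approximation. Jiang, Fu and Xu recently transferred an asymptotic Gaussian error bound to standardized Bernoulli, sparse sign and sparse Gaussian matrices of fixed density $p$. We determine how far $p$ can be lowered when the rank $k$ and the sample size $l$ grow with $k/l\to\gamma\in(0,1)$. For i.i.d. entries satisfying a Lindeberg condition, we prove an asymptotic formula for the smallest singular value of the test matrix on an arbitrary deterministic $k$-dimensional subspace. Consequently, if the right singular vectors of the input have entries of size at most $\varepsilon\le k^{-1/2}$, the Gaussian pseudo-inverse bound persists, up to a factor $1+o(1)$, down to $p=\beta_*(\gamma)\varepsilon^2\ln k$. Hadamard examples show that the explicit constant $\beta_*$ cannot be reduced. For the Bernoulli and sign matrices it lies between $1$ and $2$, and no sparse i.i.d. law satisfying the Lindeberg condition does better. For the sparse Gaussian matrix it is strictly larger, and tends to $6$ as $\gamma\to0$. For inputs with $n\gg l^2$ columns and any fixed number of power iterations, the worst-case spectral error leaves its Gaussian value at the same density.

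## 1 Introduction

Low-rank approximation is a basic step in processing large matrices. The standard randomized method [12] multiplies the input $A$ by an $n\times l$ test matrix $\Omega$ and projects $A$ onto the range of the product. Its accuracy depends on $\|(V_1^\top\Omega)^\dagger\|$, where $V_1$ holds the leading $k$ right singular vectors. For Gaussian $\Omega$ and proportional oversampling, this norm is asymptotic to $(\sqrt l-\sqrt k)^{-1}$. Witten and Candès [22] showed that the same quantity determines the worst-case spectral error.

To accelerate the `farPCA` algorithm [11], Jiang, Fu and Xu [15] replaced the Gaussian matrix by three matrices of density $p$. They assumed that the singular vectors have uniformly small entries, and appealed to a central limit theorem with $p$ fixed to carry over the Gaussian bounds. Since the cost of forming $A\Omega$ decreases with $p$, one would like to know the smallest admissible density. They chose it empirically. They also asked which singular vectors are suitable, and whether another i.i.d. law performs better.

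Much is known about the order of the required sparsity. Universality theorems give Gaussian behavior on every subspace when each row of $\Omega$ has polylogarithmically many nonzeros [7, 9]. Tropp [21] obtained a constant lower bound on the normalized smallest singular value with $O(\mu\ln k)$ nonzeros per row, where $\mu$ is the largest squared row norm of $V_1$ and $l/k$ is sufficiently large. For matrices with a fixed number of nonzeros per row, optimal or nearly optimal orders appear in [6, 13, 14]. Yang [23] characterized Gaussian Frobenius accuracy for fixed $k$ and Haar distributed singular vectors. These results do not locate the point at which the Gaussian spectral constant is lost.

Exact transitions are known for random graphs [1, 19]. The closest result is that of Dumitriu, Wang, Wang and Zhu [10], who found the outlying singular values of a rectangular Bernoulli matrix at logarithmic sparsity. In our setting, this is the Bernoulli matrix on a coordinate subspace, and the threshold and outlier location in that case are theirs. Those arguments use the local geometry of a sparse graph, which $V_1^\top\Omega$ lacks for general $V_1$. The lower-edge theorem of Chafaï and Tikhomirov [8] allows dependent coordinates, but requires uniformly integrable squared marginals. This can fail at the densities considered here.

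We make three contributions, all for $k/l\to\gamma\in(0,1)$. First, under a Lindeberg condition, Theorem 1 determines the smallest singular value of $V_1^\top\Omega$ for every $V_1$ in terms of the row norms of $\Omega$. Second, Theorem 2 gives the exact worst-case critical density for each matrix of [15], and shows that the Bernoulli and sign laws are optimal among sparse laws satisfying that condition. Third, Theorem 3 gives the exact worst-case spectral error on both sides of the threshold when $n\gg l^2$, as long as the limiting smallest singular value is positive. The main proof combines Lindeberg's replacement method with a barrier potential in the spirit of [5, 16]. Its new step replaces each sample $xx^\top$ by a multiple of the same matrix with its cross terms deleted.

Section 2 introduces the algorithm, the test matrices and the extremal example. Section 3 treats the smallest singular value, and Section 4 treats the approximation error. Section 5 evaluates the constants, and Section 6 concludes.

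### 1.1 Notation

Matrices are real. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For symmetric $H$, let $N_H(\lambda)$ count its eigenvalues strictly below $\lambda$.

Throughout, $k\to\infty$ and $k/l\to\gamma\in(0,1)$. The dimension $n$, the input, the density and the entry law may depend on $k$. The symbol $o_{\mathbb P}(1)$ denotes convergence to zero in probability, and $C$ denotes a constant that may change between occurrences.

## 2 Technical preliminaries

### 2.1 Overview of the `randQB` algorithm

Let $A=U_A\Sigma V_A^\top\in\mathbb R^{m\times n}$, with $m\ge n$ and singular values $\sigma_1\ge\dots\ge\sigma_n$. Split $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ and $V_A=[V_1,V_2]$ after index $k$, and put $\Phi_i=V_i^\top\Omega$. The algorithm computes an orthonormal basis $Q_P$ for the range of $(AA^\top)^PA\Omega$. Its error is
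$$\mathcal E_P=\|(I-Q_PQ_P^\top)A\|.$$

This is the scheme analyzed in [15, Section 4], under the condition
$$\max_{i,j}|(V_A)_{ij}|\le\varepsilon\tag{2.1}$$
with $\varepsilon\to0$. The Gaussian estimate behind the spectral bounds there is
$$\|\Phi_1^\dagger\|\le\frac{1+o_{\mathbb P}(1)}{\sqrt l-\sqrt k}.\tag{2.2}$$
For $P=0$, the resulting bound [15, (4.16)], stated with failure probability $e^{-u^2/2}$, is
$$\mathcal E_0\le\Big(1+\sqrt{\tfrac{k}{l-k}}\Big)\sigma_{k+1}+\frac{\|\Sigma_2\|_F+u\sigma_{k+1}}{\sqrt l-\sqrt k}.\tag{2.3}$$

### 2.2 Sparse test matrices and the extremal example

The entries of $\Omega$ are always independent copies of a variable $\omega$ with mean $0$ and variance $1$.

**Definition 1 (Sparse laws).** The law of $\omega$ is *$p$-sparse* if it is a mixture of a point mass, with weight $1-p$, and any other law, with weight $p$. Let $\chi$ be Bernoulli with parameter $p$. The three laws of [15] are:

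- the *standardized Bernoulli* law $(\chi-p)/\sqrt{p(1-p)}$, where we take $p\le1/2$;
- the *sparse sign* law $\pm\chi/\sqrt p$, with an independent fair sign;
- the *sparse Gaussian* law $G\chi/\sqrt p$, with an independent standard normal $G$.

The last law with $p=1$ gives the standard Gaussian matrix.

**Definition 2 (Hadamard example).** Let $k$ and $b$ be powers of two, and let $n$ be a multiple of $kb$. Write $W_j$ for the orthogonal Walsh–Hadamard matrix of order $j$. Take $V_A$ block diagonal with blocks $W_k\otimes W_b$, and order its columns so that
$$V_1=\begin{bmatrix}W_k\otimes \mathbf 1_b/\sqrt b\\0\end{bmatrix}.$$

This example satisfies (2.1) with $\varepsilon=(kb)^{-1/2}$. When $n=kb$, this is the smallest value possible for an orthogonal matrix.

## 3 The smallest singular value of sparse sketches

### 3.1 Theoretical analysis for i.i.d. test matrices

Let $V\in\mathbb R^{n\times k}$ be deterministic, with orthonormal columns and rows $v_i^\top$. Suppose that $\max_i\|v_i\|^2\le\mu\le1$. Throughout this subsection we assume the Lindeberg condition
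$$\Lambda:=\mathbb E\big[\omega^2\min(1,\mu\omega^2/l)\big]\to0.\tag{3.1}$$
We will compare the matrices
$$S=\frac1lV^\top\Omega\Omega^\top V,\qquad D=\frac1lV^\top\operatorname{diag}(\Omega\Omega^\top)V.$$

For one column $\boldsymbol\omega=(\omega_1,\dots,\omega_n)^\top$, put
$$y_i=\frac{\omega_iv_i}{\sqrt l},\qquad x=\sum_iy_i,\qquad E=\sum_iy_iy_i^\top,\qquad O=xx^\top-E.$$
Both $xx^\top$ and $E$ have mean $I/l$. If $x_j$ and $E_j$ come from column $j$, then $S=\sum_jx_jx_j^\top$ and $D=\sum_jE_j$.

We first recall the Marchenko–Pastur theorem under concentration of quadratic forms [24], together with standard properties of the limit [2, Chapters 3 and 6].

**Lemma 1 (Marchenko–Pastur law).** Suppose that $x^\top Bx-\operatorname{tr}B/l\to0$ in probability for every deterministic sequence $0\preceq B\preceq I$. If $j/l\to t\in[0,1]$, the empirical spectral distribution of $\sum_{i\le j}x_ix_i^\top$ converges weakly in probability to a law $\nu_t$. Its support has left endpoint $e_t=(\sqrt t-\sqrt\gamma)_+^2$. If $r>0$ and $1/r+\gamma>\sqrt{t\gamma}$, then
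$$u:=-\frac1r+\frac t{1+\gamma r}<e_t,\qquad\int\frac{d\nu_t(\lambda)}{\lambda-u}=r.$$

For a function $\xi$ of one column, write $\bar\xi=\min(1,|\xi|)$. Call $\xi$ *negligible* if
$$\mathbb E\bar\xi+\max_i\mathbb E[\omega_i^2\bar\xi]\to0.$$

**Lemma 2 (Column estimates).**

(a) For symmetric $T$, the variable $\operatorname{tr}(TO)$ has mean zero and second moment at most $2\|T\|_F^2/l^2$.

(b) The variable $\boldsymbol\omega^\top M\boldsymbol\omega-\operatorname{tr}M$ is negligible, uniformly over $M\succeq0$ with $\operatorname{tr}M\le1$, $\max_iM_{ii}\le\mu/k$ and $\|M\|_F^2\le1/k$. In particular, $x^\top Bx-\operatorname{tr}B/l$ is negligible, uniformly over $0\preceq B\preceq I$.

(c) The variable $\|E\|$ is negligible. Uniformly over sets $J$ of columns, $\mathbb E\|\sum_{j\in J}E_j-(|J|/l)I\|_*=o(k)$.

(d) If $\rho\succeq0$, $\operatorname{tr}\rho\le1$ and $\xi$ is negligible, then $\mathbb E[\bar\xi\,(x^\top\rho x+\operatorname{tr}\rho E)]=o(1/l)$. This is uniform in $\rho$ and over uniformly negligible families.

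*Proof.* (a) We have $\operatorname{tr}(TO)=l^{-1}\sum_{i\ne j}\omega_i\omega_jv_i^\top Tv_j$. Its second moment is $2l^{-2}\sum_{i\ne j}(v_i^\top Tv_j)^2\le2\|T\|_F^2/l^2$.

(b) Put $\alpha=\sqrt\Lambda$. Call $\omega_i$ small if $\mu\omega_i^2/l\le\alpha$, and large otherwise. By (3.1), $\mathbb E[\omega_i^2;\ \omega_i\text{ large}]\le\alpha$. A small entry satisfies $M_{ii}\omega_i^2\le C\alpha$.

In $F=\boldsymbol\omega^\top M\boldsymbol\omega$, the large diagonal terms have total mean at most $\alpha$. The small diagonal terms have total variance at most $C\alpha$. The off-diagonal sum has mean zero and variance at most $2/k$. Hence $\mathbb E|F-\operatorname{tr}M|\to0$.

Let $F'$ be the same form with $\omega_i$ set to zero. Since $M_{ii}\le1/k$, the same argument gives $\mathbb E|F'-\operatorname{tr}M|\to0$. When $\omega_i$ is small, $|F-F'|\le C\alpha+2\sqrt{C\alpha F'}$. As $F'$ is independent of $\omega_i$ and $\mathbb EF'\le1$,
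$$\mathbb E\big[\omega_i^2\min(1,|F-\operatorname{tr}M|)\big]\le\alpha+\mathbb E|F'-\operatorname{tr}M|+C\alpha+2\sqrt{C\alpha}\to0.$$
The special case follows by taking $M=VBV^\top/l$.

(c) Split $E=E^s+E^{\ell}$ according to small and large entries. Then
$$\mathbb E\operatorname{tr}E^\ell\le\alpha,\qquad\mathbb EE^s\preceq I/l,\qquad\mathbb E\|E^s-\mathbb EE^s\|_F^2\le\alpha.$$
Thus $\mathbb E\|E\|\to0$. When $\omega_i$ is small, $\|E\|\le\alpha+\|E-y_iy_i^\top\|$. The last norm is independent of $\omega_i$ and at most $\|E\|$, so $\|E\|$ is negligible. Independence of the columns bounds the expected nuclear norm by $2l\alpha+\sqrt{kl\alpha}$.

(d) We have $\mathbb E[\bar\xi\operatorname{tr}\rho E]\le l^{-1}\max_i\mathbb E[\omega_i^2\bar\xi]$. By (a) and Cauchy–Schwarz, $\mathbb E[\bar\xi\,|\operatorname{tr}\rho O|]\le l^{-1}(2\mathbb E\bar\xi)^{1/2}$. ∎

We next smooth the smallest eigenvalue. Fix $z,\delta>0$ and $\zeta\in(0,1)$, and put $\kappa=1/(\zeta l)$. Define
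$$f(s)=\begin{cases}-\infty,&s\le0,\\ \ln(s/\delta)-s/\delta+1,&0<s\le\delta,\\0,&s>\delta,\end{cases}\qquad
\Psi(H)=\max_{u\le z}\{u+\kappa\operatorname{tr}f(H-uI)\}.$$
This applies to symmetric matrices of any size, with $\Psi=z$ for the empty matrix. For a maximizer $u_*$, set
$$R=(H-u_*I)^{-1},\qquad T=f'(H-u_*I)=(R-I/\delta)_+,\qquad\rho=\kappa T,$$
and write $\Gamma(\Delta)=\Psi(H+\Delta)-\Psi(H)$.

**Lemma 3 (Properties of the potential).**

(a) $\Psi$ is concave and nondecreasing, and $0\le\min(z,\lambda_{\min}(H))-\Psi(H)\le\delta$.

(b) If $N_H(\lambda)\ge N_{H'}(\lambda)$ for all $\lambda\le z+\delta$, then $\Psi(H)\le\Psi(H')$, even if the sizes differ.

(c) We have $\operatorname{tr}\rho\le1$ and $\Gamma(\Delta)\le\operatorname{tr}\rho\Delta$. For $\Delta\succeq0$, the map $s\mapsto\Gamma(s\Delta)$ is Lipschitz on $[0,\infty)$ with constant $\operatorname{tr}\rho\Delta$.

(d) If $\hat\Delta=R^{1/2}\Delta R^{1/2}\succ-I$, then
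$$\Gamma(\Delta)\ge\operatorname{tr}\rho\Delta-\kappa\operatorname{tr}\big[\hat\Delta-\ln(I+\hat\Delta)\big].$$

*Proof.* (a) The objective is jointly concave in $(H,u)$ and nondecreasing in $H$. Since $f\le0$ and $f=-\infty$ on $(-\infty,0]$, we have $\Psi(H)\le\min(z,\lambda_{\min}(H))$. For the other inequality, take $u=\min(z,\lambda_{\min}(H))-\delta$.

(b) Use $\operatorname{tr}f(H-uI)=-\int_0^\delta f'(s)N_H(u+s)\,ds$ and $f'\ge0$.

(c) Optimality gives $1-\operatorname{tr}\rho\ge0$, with equality unless $u_*=z$. By concavity, the objective at $(H+\Delta,u)$ is at most
$$\Psi(H)+\operatorname{tr}\rho\Delta+(u-u_*)(1-\operatorname{tr}\rho).$$
The last term is nonpositive for $u\le z$. The Lipschitz bound then follows from concavity and monotonicity.

(d) Keep $u=u_*$. The function $f-\ln$ is convex on $(0,\infty)$, so its trace changes by at least $\operatorname{tr}(T-R)\Delta$. The trace of the logarithm changes by $\operatorname{tr}\ln(I+\hat\Delta)$. ∎

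The next lemma shows that the cross terms have little effect on a subspace of small dimension. A subscript $L$ denotes projection or compression to the subspace $L$.

**Lemma 4 (Deleting the cross terms).** Let $L\subseteq\mathbb R^k$ be deterministic with $\dim L\le\zeta\delta l$. Define $\Gamma$ from any deterministic symmetric matrix on $L$. For $0<c\le1$,
$$\big|\mathbb E\Gamma(cx_Lx_L^\top)-\mathbb E\Gamma(cE_L)\big|\le50\zeta^{1/4}/l.$$

*Proof.* Let $\hat y_i=\sqrt c\,R^{1/2}(y_i)_L$, and form $\hat E$ and $\hat O$ from these vectors. Put $Y=\operatorname{tr}\hat E$ and $X=c\operatorname{tr}(TO_L)$. Since $\operatorname{tr}T\le\zeta l$ and $\operatorname{tr}R\le\operatorname{tr}T+\dim L/\delta\le2\zeta l$, independence and Lemma 2(a) give
$$\mathbb EY\le2\zeta,\qquad\mathbb E\|\hat O\|_F^2\le2(\mathbb EY)^2\le8\zeta^2,\qquad\mathbb EX=0,\qquad\mathbb EX^2\le2\zeta^2.\tag{3.2}$$

The function $\Gamma_s=\kappa^{-1}\Gamma(c(E_L+sO_L))$ is concave in $s$. Lemma 3 and $T\preceq R$ give $0\le\Gamma_0\le Y$ and $0\le\Gamma_1\le Y+X$. Therefore
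$$|\Gamma_1-\Gamma_0-X|\le Y+|X|.\tag{3.3}$$

Set $s_0=\zeta^{-1/4}\ge1$, and let $\mathcal G$ be the event that $\hat E\pm s_0\hat O\succeq-I/2$ for both signs. Define $\vartheta(\lambda)=\lambda^2$ for $\lambda\le1/2$, and $\vartheta(\lambda)=\lambda-1/4$ otherwise. Then $\lambda-\ln(1+\lambda)\le\vartheta(\lambda)$ for $\lambda\ge-1/2$. Since $\lambda-\vartheta(\lambda)$ is nondecreasing and $\vartheta(\lambda)\le\lambda^2$,
$$\operatorname{tr}\vartheta(\hat E\pm s_0\hat O)\le Y+\operatorname{tr}\vartheta(\pm s_0\hat O)\le Y+s_0^2\|\hat O\|_F^2.$$
On $\mathcal G$, Lemma 3(d) thus yields $\Gamma_{\pm s_0}\ge\pm s_0X-Y-s_0^2\|\hat O\|_F^2$. Concavity gives
$$\frac{\Gamma_{s_0}-\Gamma_0}{s_0}\le\Gamma_1-\Gamma_0\le\frac{\Gamma_0-\Gamma_{-s_0}}{s_0}.$$
Hence, on $\mathcal G$,
$$|\Gamma_1-\Gamma_0-X|\le2Y/s_0+s_0\|\hat O\|_F^2.\tag{3.4}$$

To treat $\mathcal G^c$, fix $i$ and put $x'=\sum_{j\ne i}\hat y_j$ and $E'=\sum_{j\ne i}\hat y_j\hat y_j^\top$. We have
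$$\hat E+s\hat O=(\hat y_i+sx')(\hat y_i+sx')^\top+(s-s^2)x'x'^\top+(1-s)E'.$$
So $\mathcal G^c$ implies $\|x'\|^2+\operatorname{tr}E'>1/(4s_0^2)$. This last event is independent of $\hat y_i$, and has probability at most $16\zeta^{1/2}$ by Markov's inequality. Summing over $i$ gives $\mathbb E[Y;\mathcal G^c]\le32\zeta^{3/2}$. Cauchy–Schwarz gives $\mathbb E[|X|;\mathcal G^c]\le6\zeta^{5/4}$.

By (3.2)–(3.4), $|\mathbb E(\Gamma_1-\Gamma_0)|\le(4+8+32+6)\zeta^{5/4}$. Multiply by $\kappa$. ∎

Define
$$\varphi(a)=\begin{cases}a\Big(1-\dfrac{\gamma}{1-a}\Big),&0\le a\le1-\sqrt\gamma,\\[2mm](1-\sqrt\gamma)^2,&a\ge1-\sqrt\gamma.\end{cases}$$
This function is continuous, and strictly increasing on $[0,1-\sqrt\gamma]$. It is the lower outlier map of the spiked covariance model [3]. The weights in the following theorem are needed in Section 4.

**Theorem 1 (The smallest singular value on any subspace).** Under (3.1),
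$$\lambda_{\min}(S)=\varphi\big(\lambda_{\min}(D)\big)+o_{\mathbb P}(1).$$
The same holds with $S$ replaced by $S^w=\sum_jw_jx_jx_j^\top$, where $w_j$ is a function $w$ of column $j$, $0\le w\le w_{\max}$ for a constant $w_{\max}$, and $w-1$ is negligible.

*Proof.* Fix $a\in(0,1-\sqrt\gamma)$ and put
$$r=\frac1{1-\gamma-a},\qquad c=\frac1{1+\gamma r},\qquad z=\varphi(a)=ca=c-\frac1r.$$
The first three steps prove that
$$\mathbb E\big(\varphi(a)-\lambda_{\min}(S^w)\big)_+\to0\iff\mathbb E\big(a-\lambda_{\min}(D)\big)_+\to0.\tag{3.5}$$
The argument also applies along any subsequence.

*Step 1: Interpolation.* Let
$$H_j=\sum_{i\le j}w_ix_ix_i^\top+c\sum_{i>j}E_i,\qquad H_j^\circ=H_j-w_jx_jx_j^\top=H_{j-1}-cE_j.$$
Then $H_0=cD$, $H_l=S^w$, and $H_j^\circ$ is independent of column $j$.

Suppose that $j/l\to t$. By Lemma 2(c), and Lemma 2(d) with $\rho=I/k$,
$$\mathbb E\Big\|H_j^\circ-\sum_{i<j}x_ix_i^\top-c(1-t)I\Big\|_*=o(k).$$
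A perturbation of nuclear norm $o(k)$ does not change a limiting spectral distribution. By Lemmas 1 and 2(b), the limit for $H_j^\circ$ is therefore $\nu_t$ shifted by $c(1-t)$.

We have $1/r+\gamma=1-a>\sqrt\gamma$ and $z-c(1-t)=-1/r+t/(1+\gamma r)$. So $z$ lies strictly below the support of this limit, and the Stieltjes transform of the limit at $z$ equals $r$ for every $t$. By compactness there is $g>0$ with $e_t+c(1-t)\ge z+3g$ on $[0,1]$.

Decompose $H_j^\circ=H_L\oplus H_B$, where $H_L$ contains the eigenvalues below $z+2g$. Put $\tau=l^{-1}\operatorname{tr}(H_B-zI)^{-1}$. Every sequence of indices has a subsequence on which $j/l$ converges. Hence, uniformly in $j$,
$$\mathbb E\dim L=o(l),\qquad\mathbb E\min(1,|\tau-\gamma r|)\to0.\tag{3.6}$$

*Step 2: Reduction to $L$.* Fix $\delta\le g$ and $\zeta\in(0,1)$, and condition on $H=H_j^\circ$. Lemma 3(b) gives $\Psi(H)=\Psi(H_L)$. Define $\Gamma$ and $\rho$ from $H_L$. From now on, $C$ depends only on $a$, $\gamma$ and $w_{\max}$.

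Let $Z$ have $k$ rows, and let $\lambda\le z+\delta$. The $B$-block of $H+ZZ^\top-\lambda I$ is positive definite. Its Schur complement is
$$H_L-\lambda I+Z_L\Xi(\lambda)Z_L^\top,\qquad\Xi(\lambda)=\big(I+Z_B^\top(H_B-\lambda I)^{-1}Z_B\big)^{-1}.$$
Suppose that $0\preceq c_-I\preceq\Xi(\lambda)\preceq c_+I$ for $\lambda\in[\Psi(H),z+\delta]$. By the law of inertia,
$$N_{H_L+c_+Z_LZ_L^\top}(\lambda)\le N_{H+ZZ^\top}(\lambda)\le N_{H_L+c_-Z_LZ_L^\top}(\lambda)$$
on this interval. Below the interval all three counts vanish. Lemma 3(b) gives
$$\Gamma(c_-Z_LZ_L^\top)\le\Psi(H+ZZ^\top)-\Psi(H)\le\Gamma(c_+Z_LZ_L^\top).\tag{3.7}$$

First take $Z=\sqrt c\,[y_1,\dots,y_n]$. We may use $c_+=1$ and $c_-=(1+\|E\|/g)^{-1}$. By Lemma 3(c),
$$|\Psi(H+cE)-\Psi(H)-\Gamma(cE_L)|\le C\min(1,\|E\|)\operatorname{tr}\rho E_L.\tag{3.8}$$

Next take $Z=\sqrt w\,x$. The coefficient of $x_Lx_L^\top$ in the Schur complement is
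$$\frac{w}{1+wF(\lambda)},\qquad F(\lambda)=x_B^\top(H_B-\lambda I)^{-1}x_B.$$
Since $0\le F'\le F/g$, its derivative in $\lambda$ has modulus at most $w_{\max}/g$. It is also a bounded Lipschitz function of $(w,F)$, and equals $c$ at $(1,\gamma r)$. Put $\xi=|w-1|+|F(z)-\tau|$, which is negligible uniformly in $H$ by Lemma 2(b). Then (3.7) and Lemma 3(c) give
$$\begin{aligned}&|\Psi(H+wxx^\top)-\Psi(H)-\Gamma(cx_Lx_L^\top)|\\&\qquad\le C\big(z-\Psi(H)+\delta+\min(1,|\tau-\gamma r|)+\bar\xi\,\big)\,x_L^\top\rho x_L.\end{aligned}\tag{3.9}$$
Taking $c_-=0$ and $c_+=1$ in (3.7) also shows that, for every $H$, both increments of $\Psi$ have conditional mean in $[0,C/l]$.

*Step 3: Summation.* Let $\pi_j=\mathbb E(z-\Psi(H_j))\ge0$. The last observation gives
$$\mathbb E(z-\Psi(H_j^\circ))\le\min(\pi_{j-1},\pi_j)+C/l.$$
When $\dim L\le\zeta\delta l$, combine (3.8), (3.9), Lemma 4 and Lemma 2(d). By (3.6), the complementary event and the term involving $\tau$ contribute $o(1/l)$. Thus, uniformly in $j$,
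$$|\pi_j-\pi_{j-1}|\le\frac Cl\big(\min(\pi_{j-1},\pi_j)+\eta\big),\qquad\eta=\delta+\zeta^{1/4}+o(1).$$
Iterating in both directions gives
$$e^{-C}(\pi_0+\eta)\le\pi_l+\eta\le e^C(\pi_0+\eta).$$
By Lemma 3(a), $\pi_0$ is within $\delta$ of $c\,\mathbb E(a-\lambda_{\min}(D))_+$, and $\pi_l$ is within $\delta$ of $\mathbb E(z-\lambda_{\min}(S^w))_+$. Letting $k\to\infty$ and then $\delta,\zeta\to0$ proves (3.5).

*Step 4: Concentration.* Resampling one column increases $\min(1,\lambda_{\min}(S^w))$ by at most $\min(1,w_{\max}(u^\top x)^2)$. Here $x$ is the new sample and $u$ is a unit bottom eigenvector of $S^w$, so they are independent. The Efron–Stein inequality and Lemma 2(b),(d) bound the variance by
$$Cl\,\mathbb E\big[\min(1,(u^\top x)^2)\,(u^\top x)^2\big]\to0.$$
Similarly, with $u$ a bottom eigenvector of $D$, the variance of $\min(1,\lambda_{\min}(D))$ is at most $l\,\mathbb E[\min(1,\|E\|)\,u^\top Eu]\to0$.

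Every subsequence therefore has a further subsequence on which these two variables converge in probability to constants $\lambda_0$ and $a_0$, respectively. The limiting spectral distribution of $S^w$ is $\nu_1$, so $0\le\lambda_0\le(1-\sqrt\gamma)^2$. By (3.5), $\lambda_0\ge\varphi(a)$ if and only if $a_0\ge a$, for every $a\in(0,1-\sqrt\gamma)$. Hence $\lambda_0=\varphi(a_0)$. ∎

**Remark 1.** Under (3.1), the bound (2.2) holds for a given $V_1$ if and only if $\lambda_{\min}(D)\ge1-\sqrt\gamma-o_{\mathbb P}(1)$. Here we regard (2.2) as failing when $\Phi_1$ has rank below $k$. For this bound, the criterion answers the question in [15] about suitable singular vectors. For $V=I$ and a fixed entry law, Theorem 1 recovers, in probability, the lower-edge theorem of Bai and Yin [4] in the finite-variance form of Tikhomirov [18].

### 3.2 The critical density

Take $V=V_1$ and assume (2.1). Put $\varepsilon_*=\min(\varepsilon,k^{-1/2})$, so that we may use $\mu=k\varepsilon_*^2$. Suppose that
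$$\frac{p}{\varepsilon_*^2\ln k}\to\beta\in(0,\infty].\tag{3.10}$$
Then $d=pl/\mu$ satisfies $d/\ln k\to\beta/\gamma$. Each of the three laws has $\mathbb E\omega^4\le3/p$, so $\Lambda\le3/d$ and (3.1) holds.

For $a\in[0,1]$, define
$$\mathcal I(a)=\begin{cases}1-a+a\ln a,&\text{standardized Bernoulli and sparse sign},\\1+\tfrac12a-\tfrac32a^{1/3},&\text{sparse Gaussian}.\end{cases}$$
Both functions decrease strictly from $1$ to $0$. Set $a_\beta=0$ if $\beta\le\gamma$, and otherwise let $a_\beta$ solve $\mathcal I(a_\beta)=\gamma/\beta$. Finally, put
$$\beta_*(\gamma)=\frac{\gamma}{\mathcal I(1-\sqrt\gamma)}.$$
Thus $\varphi(a_\beta)=(1-\sqrt\gamma)^2$ exactly when $\beta\ge\beta_*$.

**Lemma 5.** For each of the three laws, in all dimensions and for $0<a<1$,
$$\mathbb P(\lambda_{\min}(D)\le a)\le ke^{-d\,\mathcal I(a)}.$$

*Proof.* The matrix Laplace transform bound [20, Theorem 3.6] states that, for independent symmetric $X_i$ and $\theta>0$,
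$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le a\Big)\le e^{\theta a}\operatorname{tr}\exp\Big(\sum_i\ln\mathbb Ee^{-\theta X_i}\Big).$$
Let $\psi(t)=1-e^{-t}$ for the first two laws, and $\psi(t)=1-(1+2t)^{-1/2}$ for the third. Then $\mathbb E(1-e^{-tp\omega^2})\ge p\psi(t)$. This is an equality for the sign and Gaussian laws. For the Bernoulli law it follows from $p\omega^2\le1$ and concavity.

Take $\theta=td$. Since $\|v_i\|^2\le\mu$, concavity also gives
$$\mathbb E\exp(-\theta\omega^2v_iv_i^\top/l)\preceq I-p\psi(t)v_iv_i^\top/\mu.$$
Use $\ln Y\preceq Y-I$ and sum over the entries of $\Omega$. The probability is at most $k\exp(-d(\psi(t)-ta))$, and $\sup_{t>0}(\psi(t)-ta)=\mathcal I(a)$. ∎

**Theorem 2 (Sharp threshold).** Assume (2.1) and (3.10).

(i) For each of the three laws and every $V_A$, we have $\lambda_{\min}(S)\ge\varphi(a_\beta)-o_{\mathbb P}(1)$. In particular, (2.2) holds if $\beta\ge\beta_*$.

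(ii) For each of the three laws, the Hadamard example has $\lambda_{\min}(S)\to\varphi(a_\beta)$ in probability. In particular, (2.2) fails if $\beta<\beta_*$.

(iii) For any $p$-sparse law satisfying (3.1), the Hadamard example has $\lambda_{\min}(S)\le\varphi(a_\beta)+o_{\mathbb P}(1)$, where $a_\beta$ is computed for the sparse sign law.

*Proof.* Lemma 5 gives $\lambda_{\min}(D)\ge a_\beta-o_{\mathbb P}(1)$, so (i) follows from Theorem 1. For $\beta=\infty$, the remaining upper bounds follow from $\varphi\le(1-\sqrt\gamma)^2$.

Let $\beta<\infty$, so that $p\to0$. In the Hadamard example, $\mu=1/b$ and $d=plb$. Moreover,
$$D=W_k^\top\operatorname{diag}(Y_1,\dots,Y_k)W_k,$$
where the $Y_i$ are independent averages of $lb$ copies of $\omega^2$. We claim that
$$\mathbb P(Y_1\le a)\ge e^{-d(\mathcal I(a)+o(1))},\qquad0<a<1,\tag{3.11}$$
with the sign rate function in case (iii).

Let $\omega_0$ be the location of the point mass. The moment assumptions give $(1-p)|\omega_0|\le\sqrt p$, so $\omega_0\to0$. They also show that the other component has second moment at most $1/p$. Let $N\sim\operatorname{Bin}(lb,p)$ count the entries of $Y_1$ drawn from that component. For fixed $s\in(0,1)$, Stirling's formula gives
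$$\mathbb P(N=\lfloor sd\rfloor)=e^{-d(1-s+s\ln s+o(1))}.$$
Conditionally on this event, $Y_1$ has mean at most $s+\omega_0^2$. If $s<a$, Markov's inequality bounds the conditional probability of $Y_1\le a$ away from zero. Letting $s\uparrow a$ proves (3.11), with the sign rate function, for every $p$-sparse law.

For the sparse Gaussian law, $dY_1$ is conditionally chi-squared with $N$ degrees of freedom. Take $s=a^{1/3}$. By Cramér's theorem, the total rate is
$$1-s+s\ln s+\frac s2\Big(\frac as-1-\ln\frac as\Big)=1+\frac a2-\frac32a^{1/3}.$$
This proves (3.11) in the remaining case.

For $a\in(a_\beta,1)$ we have $\mathcal I(a)<\gamma/\beta$, so $k\,\mathbb P(Y_1\le a)\to\infty$. By independence, $\lambda_{\min}(D)\le a$ with probability tending to one. Theorem 1 and (i) complete the proof. ∎

**Remark 2.** The function $\mathcal I(1-s)/s^2$ has a power series with positive coefficients. Hence, as $\gamma$ runs from $0$ to $1$, $\beta_*$ decreases from $2$ to $1$ for the Bernoulli and sign laws, and from $6$ to $1$ for the sparse Gaussian law. The latter threshold is always strictly larger, because $(1+2t)^{-1/2}>e^{-t}$ for $t>0$.

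**Remark 3.** For fixed $p$, (2.2) needs no condition on the singular vectors, since $\beta=\infty$ even for $\varepsilon=1$. Condition (2.1) lowers the critical density only once $\varepsilon<k^{-1/2}$.

## 4 Error analysis

We now show that the threshold governs the error of the algorithm itself. Fix $P\ge0$ and put
$$q=2P+1,\qquad c_q=\max_{0\le s\le1}s^{1/q}(1-s)^{1-1/q}.$$
Thus $c_1=1$, and $c_q=(q-1)^{1-1/q}/q$ for $q>1$. The lower bound below uses a two-level spectrum, as in [22].

**Theorem 3 (Worst-case spectral error).** Consider one of the three laws. Assume (2.1) and (3.10) with $\beta>\gamma$.

(i) Let $\bar\Sigma\succeq\Sigma_2^q$ be deterministic and diagonal. Put $\mathcal T=\|\bar\Sigma\|_F^2>0$, and suppose that $\|\bar\Sigma^2\|_F=o(\mathcal T/l)$. Then
$$\mathcal E_P\le(1+o_{\mathbb P}(1))\sqrt{c_q}\Big(\frac{\mathcal T}{l\varphi(a_\beta)}\Big)^{1/(2q)}.\tag{4.1}$$
In particular, if $n/l^2\to\infty$, then for every spectrum
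$$\mathcal E_P\le(1+o_{\mathbb P}(1))\sqrt{c_q}\Big(\frac{n}{l\varphi(a_\beta)}\Big)^{1/(2q)}\sigma_{k+1}.\tag{4.2}$$

(ii) Suppose that $n/l^2\to\infty$ and $\liminf np/\ln k>1$. For the Hadamard example, there are deterministic singular values, with $\sigma_{k+1}=1$, for which (4.2) is an equality.

In the Hadamard example, the second condition in (ii) holds whenever $\beta>1$ or $n\ge kb/\gamma$. So (4.2) is sharp for every $\beta>\gamma$.

*Proof.* Put $\Theta=\mathcal T/(l\varphi(a_\beta))$, $M=V_2\bar\Sigma^2V_2^\top/\mathcal T$ and $K=\Omega^\top M\Omega$. Then $\operatorname{tr}M=1$ and $\|M\|_F=o(1/l)$. For large $k$,
$$M_{ii}\le\min(\varepsilon^2,\|M\|_F)\le\mu/k.$$
By Lemma 2(b), $K_{jj}-1$ is a negligible function of column $j$. Also,
$$\mathbb E\|K-\operatorname{diag}K\|_F^2\le l^2\|M\|_F^2\to0.\tag{4.3}$$

In singular coordinates, $\mathcal E_P^2$ is the maximum of $\|\Sigma_1u_1\|^2+\|\Sigma_2u_2\|^2$ subject to $\|u_1\|^2+\|u_2\|^2\le1$ and
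$$\Phi_1^\top\Sigma_1^qu_1+\Phi_2^\top\Sigma_2^qu_2=0.\tag{4.4}$$

(i) Fix $\eta\in(0,1)$, and let $w_j$ be the indicator of $K_{jj}\le1+\eta$. Then $w-1$ is negligible. Restrict (4.4) to the coordinates with $w_j=1$. By (4.3),
$$l\lambda_{\min}(S^w)\|\Sigma_1^qu_1\|^2\le(1+\eta+o_{\mathbb P}(1))\,\mathcal T\|u_2\|^2.$$
Theorem 1 and Lemma 5 give $\lambda_{\min}(S^w)\ge\varphi(a_\beta)-o_{\mathbb P}(1)$. By Hölder's inequality,
$$\|\Sigma_1u_1\|^2\le\|\Sigma_1^qu_1\|^{2/q}\|u_1\|^{2-2/q}\le(1+\eta+o_{\mathbb P}(1))\,c_q\Theta^{1/q}.$$
Furthermore, $\|\Sigma_2u_2\|^2\le\|\bar\Sigma^2\|_F^{1/q}=o(\Theta^{1/q})$. Letting $\eta\to0$ proves (4.1).

For (4.2), take $\bar\Sigma=\sigma_{k+1}^qI$. If $\sigma_{k+1}=0$, the error vanishes whenever $\Phi_1$ has rank $k$, and this has probability tending to one.

(ii) Take $\Sigma_1=\sigma I$ and $\Sigma_2=\bar\Sigma=I$, with $\sigma$ chosen below. Then $\mathcal T=n-k$ and $\Theta\to\infty$. For column $\Omega_j$,
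$$K_{jj}=\frac{\|\Omega_j\|^2-\|V_1^\top\Omega_j\|^2}{n-k}.$$
Lemma 5 with $k=l=1$ and $V=\mathbf 1_n/\sqrt n$ gives $\mathbb P(\|\Omega_j\|^2\le an)\le e^{-np\,\mathcal I(a)}$. We also have $\mathbb E\|\Phi_1\|_F^2=kl=o(n)$. Since $\mathcal I(a)\to1$ as $a\to0$ and $\liminf np/\ln k>1$, a union bound gives a constant $\nu\in(0,1)$ such that $\min_jK_{jj}\ge\nu$ with probability tending to one.

The weights $w_j=1/\max(K_{jj},\nu)$ satisfy the hypotheses of Theorem 1. By (4.3) and Theorems 1 and 2,
$$\lambda_{\min}(\Phi_1K^{-1}\Phi_1^\top)=(1+o_{\mathbb P}(1))\,l\lambda_{\min}(S^w)=(1+o_{\mathbb P}(1))\,l\varphi(a_\beta).$$
Let $u$ be a corresponding unit eigenvector, and set
$$u_1=\sigma^{-q}u,\qquad u_2=-\Phi_2(\mathcal TK)^{-1}\Phi_1^\top u.$$
Since $\Phi_2^\top\Phi_2=\mathcal TK$, these vectors satisfy (4.4), and $\|u_2\|^2=(1+o_{\mathbb P}(1))/\Theta$. After normalization they give
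$$\mathcal E_P^2\ge\frac{\sigma^2}{1+(1+o_{\mathbb P}(1))\sigma^{2q}/\Theta}.$$
Choose $\sigma^{2q}=\Theta/(q-1)$ if $q>1$, and $\sigma=\Theta$ if $q=1$. In both cases $\sigma\to\infty$, and the right side is $(1+o_{\mathbb P}(1))c_q\Theta^{1/q}$. ∎

**Remark 4.** The standard Gaussian matrix is included in the case $\beta=\infty$. For $P=0$, its worst-case ratio $\sqrt n/(\sqrt l-\sqrt k)$ agrees with [22]. For $\gamma<\beta<\beta_*$, the sparse worst case in Theorem 3 exceeds the Gaussian one by the factor
$$\Big(\frac{1-\sqrt\gamma}{\sqrt{\varphi(a_\beta)}}\Big)^{1/(2P+1)}>1,\tag{4.5}$$
which diverges as $\beta\downarrow\gamma$. In particular, the example violates (2.3) with probability tending to one, for every $u=o(\sqrt n)$. Since $\beta_*>1$, this can happen even when every entry of $V_A$ has modulus $n^{-1/2}$. The example has $p\to0$, so it limits extensions of the fixed-density analysis in [15].

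## 5 Numerical values

Table 1 evaluates the formulas above. Its entries are limiting constants, not simulation results.

**Table 1.** The critical constant, and the error factor (4.5) for $P=0$ at $p=\varepsilon_*^2\ln k$.

| $\gamma$ | $\beta_*$: Bernoulli, sign | $\beta_*$: sparse Gaussian | Factor: Bernoulli, sign | Factor: sparse Gaussian |
|---|---|---|---|---|
| 0.25 | 1.63 | 4.21 | 1.05 | 1.44 |
| 0.5 | 1.44 | 3.33 | 1.09 | 2.07 |
| 0.9 | 1.13 | 1.92 | 1.26 | 9.42 |

The fixed-precision experiments in [15] rank the sparse Gaussian matrix above the sparse sign matrix in stability. For the asymptotic worst-case spectral error, the order is reversed, and the standardized Bernoulli matrix ties with the sparse sign matrix.

## 6 Concluding Remark

Under proportional oversampling, the Gaussian pseudo-inverse bound used in [15] extends down to the density $\beta_*(\gamma)\varepsilon_*^2\ln k$, and Hadamard examples rule out any smaller constant. Among sparse i.i.d. laws satisfying the Lindeberg condition, the standardized Bernoulli and sparse sign laws have the best constant. When $n\gg l^2$, the worst-case spectral error has the same threshold.

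Two questions remain open. Our limits come without convergence rates. Also, Theorem 3 gives (2.3) up to a factor $1+o_{\mathbb P}(1)$ above the threshold only when $\|\Sigma_2^2\|_F=o(\|\Sigma_2\|_F^2/l)$. We have not proved that the same density suffices for (2.3) with arbitrary trailing singular values.
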